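\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent\texttt{#1}\ }
\title{Tron is almost fair on almost all Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-player game Tron on the random graph $G(n,p)$. On almost
all graphs each player can secure half of the vertices, up to an absolute
additive constant. Whenever $np\to\infty$, each player can secure $n/2-o(n)$
vertices with high probability. For every fixed $p$ above an absolute
constant $p_0<1$ we solve the game: with high probability it is a tie if $n$
is even, and the first player wins by one vertex if $n$ is odd.
\end{abstract}

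\section{Introduction}

Tron takes its name from the light cycle race in the 1982 film, where two
riders leave walls behind them and each tries to outlast the other. On a
graph $G$ the rules are these. Alice chooses a start-vertex, and then Bob
chooses another one. From then on they alternate, Alice first. In each turn
a player extends his or her own path by a vertex that nobody has used. A
player has to move if possible, and otherwise drops out while the opponent
continues. Whoever has more vertices in the end wins. Both players see the
whole graph.

Bodlaender \cite{Bod} proved that the game is PSPACE-complete on directed
graphs, and Bodlaender and Kloks \cite{BK} solved it efficiently on trees.
Miltzow \cite{Mil} proved PSPACE-completeness on undirected graphs. He also
found graphs, even $k$-connected ones for every fixed $k$, on which one
player collects all but a constant number of vertices. Hoske, Rollin,
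Ueckerdt and Walzer \cite{HRUW} determined how large Bob's lead can be on
weighted trees. So in the worst case Tron is both hard and unfair. Miltzow
remarks in \cite[section 2]{Mil} that experience points the other way, since
games on a ``random'' graph tend to be tied unless somebody errs. We are not
aware of any theorem in this direction. The closest results we know concern
different games: one shared token on a percolated lattice \cite{BHMW}, a
walker whose opponent deletes edges \cite{EFKP}, and the race for a perfect
matching in $G(n,p)$ \cite{FP}.

We have three results. The first explains what kind of connectivity makes
Tron fair. If any two disjoint sets of $s$ vertices are joined by an edge,
then each player can secure $n/2-14s$ of the $n$ vertices
(theorem~\ref{thm:joined}). The second concerns $G(n,p)$ with $np\to\infty$.
With high probability each player can secure
\[
 \frac n2-\frac Cp\,\ln\min\Big\{np,\frac2p\Big\}
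\]
vertices, where $C$ is an absolute constant (theorem~\ref{thm:margin}). For
$p=1/2$ this says that \emph{on almost all graphs the winning margin is
bounded by an absolute constant}. The third result is exact. There is a
$p_0<1$ such that for every fixed $p\in[p_0,1)$, with high probability,
\emph{the game is a tie for even $n$ and Alice wins by one vertex for odd
$n$} (theorem~\ref{thm:winner}).

The difficulty lies in the last $O(\log n)$ moves. The graph $G(n,1/2)$
typically contains every graph on $\log_2 n$ vertices as an induced
subgraph, and the players have almost $n$ moves to fight over which one
remains. We show that neither of them can prepare such an ending. More
precisely, theorem~\ref{thm:transfer} reduces the game on $G(n,p)$ to a game
on a nearly random graph whose size depends only on $p$. Each time the number
of unused vertices drops from $m$ to $m/2$, the opponent's choice of the new
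position is worth only $O(m)$ bits. We concentrate this information on few
vertex pairs, and our own moves wear these pairs down as fast as new ones
arise. The step that concentrates the information (lemma~\ref{lem:restore})
is a weighted form of the density-restoring argument from communication
complexity \cite{GLMWZ,GPW}, which is also used in cryptography
\cite{CDGS}.

We made no attempt to optimize constants, and they are enormous. In
particular $p_0$ is very close to $1$, and we do not determine the winner for
$p=1/2$. Our proofs show that strategies exist, but they do not give
efficient ones.

\section{Basic Observations}

In this section we fix notation and replace Tron by a game in which only the
survival of one player matters. An event holds \emph{with high probability}
(whp) if its probability tends to $1$ as $n\to\infty$. Throughout, $0<p<1$
and $q=1-p$.

\begin{definition}
Let $A$ and $B$ be the numbers of vertices that Alice and Bob traverse. As in
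\cite{Mil}, they play \emph{rationally} if Alice minimizes and Bob maximizes
$B/A$. A player can \emph{secure} $t$ vertices if he or she has a strategy
that yields at least $t$ vertices against every opponent.
\end{definition}

Optimizing $B/A$ is the same as optimizing $(B-A)/(A+B)$. Suppose both
players can secure $n/2-k$ vertices. Then rational play gives
$|A-B|/(A+B)\le 2k/n$, and so $|A-B|\le2k$. Suppose Alice can secure
$\lceil n/2\rceil$ and Bob $\lfloor n/2\rfloor$ vertices. Then rational play
gives $A=B$ for even $n$. For odd $n$ it gives $(A-B)/(A+B)=1/n$, which
forces $A-B=1$.

\begin{definition}[Runner's game]
A \emph{position} is a triple $(a,b,U)$. Here $U$ is the set of \emph{free}
vertices, and $a,b\notin U$ are the distinct vertices on which
\emph{Runner} and \emph{Blocker} stand. In one \emph{round}, Runner takes a
free neighbor $x$ of $a$, and then Blocker takes a free neighbor $y$ of $b$.
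If $b$ has no free neighbor, he takes an arbitrary free vertex $y$ instead.
The new position is $(x,y,U\setminus\{x,y\})$. The game ends when Runner
cannot move or no vertex is free. The number of free vertices at the end is
the \emph{remainder}.

A position is \emph{$k$-safe} if Runner can force a remainder of at most $k$,
and \emph{$k$-lost} otherwise. It lies \emph{inside} a set $W$ if
$U\cup\{a,b\}\subseteq W$. It is an \emph{opening} if $|U|\in\{n-2,n-3\}$.
\end{definition}

Whatever move Runner makes in a $k$-lost position, Blocker has a reply that
leads to a $k$-lost position again.

\begin{lemma}[Reduction]\label{lem:reduction}
If Alice can make sure that her first move after the choice of the
start-vertices is made from a $k$-safe opening, then she can secure
$\lceil (n-k)/2\rceil$ vertices. If Bob can do the same, he can secure
$\lfloor (n-k)/2\rfloor$ vertices.
\end{lemma}
\begin{proof}
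The player acts as Runner and regards the opponent as Blocker. Once the
opponent has dropped out, the player imagines arbitrary legal moves of
Blocker. With remainder $r$, Runner takes $\lceil(|U|-r)/2\rceil$ vertices
besides the start-vertex. For Alice $|U|=n-2$, and for Bob $|U|=n-3$.
\end{proof}

Until section~\ref{sec:winner} we never use that Blocker has to follow edges.
The next example shows that we must use it to win the very last vertex.

\begin{example}[jumping Blocker]\label{ex:jump}
Suppose Blocker may take any free vertex, and $U\cup\{a\}$ can be split into
non-adjacent pairs. Whenever Runner leaves a vertex, Blocker takes its
partner. Then the partner of Runner's vertex is always free at her turn, and
she can never move there. So the remainder is at least $1$, however dense the
graph is.
\end{example}

\section{Connectivity Question}

Miltzow's $k$-connected examples show that vertex connectivity does not
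protect a player from being trapped early. In this section we show that the
following condition does.

\begin{definition}
A graph is \emph{$s$-joined} if there is an edge between any two disjoint
sets of at least $s$ vertices each.
\end{definition}

\begin{example}[clique and isolated vertices]
A clique together with $s-1$ isolated vertices is $s$-joined. The players
traverse at most $n-s+3$ vertices in total. So the best we can hope for is
that both secure $n/2-\Theta(s)$ vertices.
\end{example}

Friedman and Pippenger \cite{FrP} showed how to grow trees in an expander one
vertex at a time. Our additional problem is that Blocker deletes vertices,
and one deletion may turn a large region into a dead end. We therefore need a
measure of danger that changes slowly. We obtain it by minimizing a strongly
convex function, which is a standard way to get stability, see for instance
\cite{BE}.

\begin{lemma}[Danger]\label{lem:danger}
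Let $G=(V,E)$ be $s$-joined, where $s$ is a positive integer. There are
functions $f_U\colon V\to[0,10]$, one for each $U\subseteq V$ with $|U|>27s$,
with the following properties.
\begin{enumerate}
\item[(a)] Fewer than $s$ vertices $v$ have $f_U(v)>0$.
\item[(b)] If $U'=U\setminus\{w\}$ and $|U'|>27s$, then
$|f_U(v)-f_{U'}(v)|\le\sqrt5$ for all $v$.
\item[(c)] Every $v\in V$ with $f_U(v)<10$ has a neighbor $w\in U$ with
$f_U(w)\le f_U(v)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f\colon V\to[0,10]$ let $c_w(f)$ be the maximum of $0$ and the numbers
$f(v)-2f(w)$, where $v$ runs over the neighbors of $w$. Put
\[
 \Phi_U(f)=\frac12\sum_{v\in V}\big(10-f(v)\big)^2+\sum_{w\in U}c_w(f).
\]
The functions whose support has at most $2s$ vertices form a compact set. Let
$f_U$ minimize $\Phi_U$ on this set.

(a) Suppose the support $X$ of $f_U$ satisfies $s\le|X|\le2s$. Lower $f_U$ on
$X$ by its smallest positive value $\varepsilon$. For $v\in X$ the quadratic
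term grows by at most $10\varepsilon$, and $c_v$ grows by at most
$2\varepsilon$. For $w\notin X$ the term $c_w$ drops by $\varepsilon$ if $w$
has a neighbor in $X$, and it stays $0$ otherwise. Fewer than $s$ vertices
outside $X$ have no neighbor in $X$. So $\Phi_U$ changes by at most
$\varepsilon\,(24s-(|U|-3s))<0$, a contradiction.

(b) Let $w\in U$, $f=f_U$ and $g=f_{U'}$. By (a), the whole segment between
$f$ and $g$ is admissible. Both $\Phi_U$ and $\Phi_{U'}$ are the sum of
$\frac12\|\cdot\|_2^2$ and a convex function. Minimality along the segment
therefore gives
\[
 \Phi_U(g)\ge\Phi_U(f)+\tfrac12\|f-g\|_2^2,\qquad
 \Phi_{U'}(f)\ge\Phi_{U'}(g)+\tfrac12\|f-g\|_2^2 .
\]
Adding these yields $\|f-g\|_2^2\le c_w(g)-c_w(f)$. Since $c_w$ is a maximum
of linear forms of norm at most $\sqrt5$, the right-hand side is at most
$\sqrt5\,\|f-g\|_2$.

(c) Otherwise $f_U(v)-2f_U(w)<0$ for all neighbors $w\in U$ of $v$. Raising
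$f_U(v)$ slightly then increases no term $c_w$ with $w\in U$, and it decreases
the quadratic term. The new function is admissible by (a), a contradiction.
\end{proof}

\begin{theorem}\label{thm:joined}
Let $s$ be a positive integer. On an $s$-joined graph with $n\ge2$ vertices
each player can secure $n/2-14s$ vertices. Moreover, every position in which
Runner has at least $s$ free neighbors is $27s$-safe.
\end{theorem}
\begin{proof}
A position with $|U|\le27s$ is trivially $27s$-safe. Let $|U|>27s$, and
suppose Runner has a free neighbor $x$ with $f_U(x)<5$. She takes it. Let $U'$
be the free set after this round. If $|U'|>27s$, then
$f_{U'}(x)<5+2\sqrt5<10$ by (b), and by (c) she has such a neighbor again. So
the position is $27s$-safe. Together with (a) this proves the second claim.

For the first claim we may assume $n>28s+2$, as otherwise the start-vertex
suffices. Let $U_0$ be the set of unused vertices when our player has to
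choose a start-vertex. The player chooses $a\in U_0$ with $f_{U_0}(a)=0$. In
the resulting opening two more vertices are gone, so $f_U(a)\le2\sqrt5$. By
(c) and the above, the opening is $27s$-safe. Now apply
lemma~\ref{lem:reduction}.
\end{proof}

\section{Margin Question}

On $G(n,1/2)$, theorem~\ref{thm:joined} bounds the margin by $O(\log n)$. In
this section we remove the dependence on $n$. In lemma~\ref{lem:errands} we
show that Runner can clear any small set of vertices while half of the board
is used up. Then we introduce families of graphs that are still nearly random
on a given vertex set. In theorem~\ref{thm:transfer} we combine the two, and
theorem~\ref{thm:margin} follows.

\subsection{Errands}

\begin{definition}
A position $(a,b,U)$ with $|U|=m$ is \emph{healthy} in $G$ if
\begin{enumerate}
\item[h1] $G[U]$ is $m^{1/3}$-joined, and
\item[h2] every vertex of $U\cup\{a\}$ has at least $\sqrt m$ neighbors in $U$.
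\end{enumerate}
\end{definition}

\begin{lemma}[Errands]\label{lem:errands}
Let $(a,b,U)$ be healthy, with $m=|U|$ larger than a suitable absolute
constant. Let $T\subseteq U$ and $|T|\le m/20$. Then Runner can play
$\lfloor m/4\rfloor$ rounds so that the resulting position lies inside
$U\setminus T$ and satisfies h2.
\end{lemma}
\begin{proof}
Put $s=\lceil m^{1/3}\rceil$. Call a vertex of the original set $U$
\emph{weak} once it has fewer than $\sqrt m$ free neighbors. At first no
vertex is weak, and a weak vertex stays weak. During our rounds at least $m/2$
vertices are free. Hence fewer than $s$ vertices ever become weak. Indeed, $s$
weak vertices would have no edge to at least $m/2-s-s\sqrt m\ge s$ other free
vertices, contrary to h1.

Runner plays a sequence of \emph{errands}. An errand has a free vertex $t$ as
its target, lasts at most three rounds, and ends with the round in which one
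of the players takes $t$. The target is a weak vertex if one is free. Failing
that it is a vertex of $T$, and failing that it is arbitrary.

Suppose all errands so far could be carried out. If a vertex $v$ becomes weak
during some errand, then every later errand that begins while $v$ is free has
a weak target. There are fewer than $s$ such errands, and an errand uses up at
most six vertices. So every free vertex has at least $\sqrt m-6s$ free
neighbors. At the beginning of a round, Runner's vertex is either $a$ or was
free one round earlier. So it has at least $\sqrt m-6s-1\ge4s+1$ free
neighbors.

This lets her carry out the next errand. She chooses disjoint sets $Y_1,Y_2$
of $s$ free neighbors of $t$ each, and a set $X$ of $2s$ free neighbors of her
own vertex outside $Y_1\cup Y_2\cup\{t\}$. By h1, fewer than $s$ vertices of
$X$ have no neighbor in $Y_i$. So some $x\in X$ has a neighbor in $Y_1$ and
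one in $Y_2$. She moves to $x$, then to one of these two neighbors that
Blocker has not taken, and then to $t$. She stops early if Blocker takes $t$.

The set $T$ is gone after at most $3(s+m/20)<\lfloor m/4\rfloor$ rounds. So
the final position lies inside $U\setminus T$. It has fewer than $m/2+2$ free
vertices, and $\sqrt m-6s-1\ge\sqrt{m/2+2}$ gives h2.
\end{proof}

\subsection{Nearly Random Families}

Let $\mu$ be the distribution of $G(n,p)$. For a non-empty family $\cG$ of
graphs on our $n$ vertices, $\Pr_{\cG}$ denotes $\mu$ conditioned on $\cG$. A
\emph{pattern} $\varphi$ declares some vertex pairs to be edges and some
others to be non-edges. We identify it with the event that the graph agrees
with it. A declared edge has \emph{weight} $q$, and a declared non-edge has
weight $p$. We write $\omega(\varphi)$ for the total weight. The \emph{load}
of a vertex is the total weight of the declared pairs that contain it.

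\begin{definition}
A non-empty family $\cG$ is \emph{$(\delta,\Delta)$-random on} a vertex set
$W$ if there is a pattern $\rho$ on pairs in $W$ such that
\begin{enumerate}
\item[r1] all graphs in $\cG$ agree with $\rho$,
\item[r2] every vertex has load at most $\Delta$ in $\rho$, and
\item[r3] $\Pr_{\cG}(\varphi)\le\mu(\varphi)\,e^{\delta\omega(\varphi)}$ for
every pattern $\varphi$ on the other pairs in $W$.
\end{enumerate}
We call the pairs of $\rho$ \emph{fixed} and the other pairs in $W$
\emph{open}.
\end{definition}

The property survives if we shrink $W$ or enlarge $\delta$ or $\Delta$. The
family of all graphs is $(0,0)$-random on every set. If $\delta\le1/2$, then
any $t$ open pairs satisfy
\begin{align}
 \Pr\nolimits_{\cG}(\text{all are non-edges})&\le(qe^{p/2})^t
   \le\min\{e^{-pt/2},(2q)^t\},\label{eq:non}\\
 \Pr\nolimits_{\cG}(\text{all are edges})&\le(pe^{q/2})^t\le e^{-qt/2}.
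   \label{eq:edge}
\end{align}

\begin{lemma}[Joinedness]\label{lem:joinedness}
Let $\cG$ be $(1/2,\Delta)$-random on $W$, let $m\ge\max\{|W|,2\}$, and put
$s=\lceil(2\Delta+12\ln m)/p\rceil$. Then $G[W]$ is $s$-joined with
$\Pr_{\cG}$-probability at least $1-1/m$.
\end{lemma}
\begin{proof}
Take two disjoint $s$-sets in $W$. There are at most $s\Delta/p\le s^2/2$
fixed non-edges between them. So there is a fixed edge between them, or there
are at least $s^2/2$ open pairs. By \eqref{eq:non}, the probability that no
edge joins them is at most $e^{-ps^2/4}\le m^{-3s}$. There are at most
$m^{2s}$ choices for the sets.
\end{proof}

The next two lemmas pull in opposite directions. Giving up a few vertices
reduces the load by a constant factor. Passing to a subfamily increases it,
but only by an additive term.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\cG$ be $(\delta,\Delta)$-random on $W$ with $\Delta\ge10^5$. Then $\cG$
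is $(\delta,0.995\Delta)$-random on some $W'\subseteq W$ with
$|W\setminus W'|\le|W|/50$.
\end{lemma}
\begin{proof}
Mark each vertex of $W$ independently with probability $1/100$. For a vertex
$v$ consider the weight of the fixed pairs that join $v$ to unmarked vertices.
Its mean is at most $0.99\Delta$. Its variance is at most $\Delta/100$,
because all weights are at most $1$. By Chebyshev's inequality it exceeds
$0.995\Delta$ with probability at most $400/\Delta\le1/100$. Remove the
vertices for which this happens, and the marked ones. In expectation we remove
at most $|W|/50$ vertices.
\end{proof}

\begin{lemma}[Restoring; compare {\cite[section 3.3]{GPW}}]\label{lem:restore}
Let $\cG$ be $(\delta,\Delta)$-random on $W$, let $\cG'\subseteq\cG$ satisfy
$\Pr_{\cG}(\cG')\ge e^{-m}$, and let $\eta>0$. Then some $\cG''\subseteq\cG'$
is $(\delta+\eta,\Delta+200/\eta)$-random on a set $W''\subseteq W$ with
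$|W\setminus W''|\le m/100$.
\end{lemma}
\begin{proof}
Among the patterns $\varphi$ on open pairs, let $\psi$ maximize
\[
 R(\varphi)=\frac{\Pr_{\cG'}(\varphi)}{\mu(\varphi)\,e^{(\delta+\eta)\omega(\varphi)}}.
\]
The empty pattern shows $R(\psi)\ge1$. On the other hand
$\Pr_{\cG'}(\psi)\le e^m\Pr_{\cG}(\psi)$, so r3 gives
$R(\psi)\le e^{m-\eta\omega(\psi)}$. Thus $\omega(\psi)\le m/\eta$, and at
most $m/100$ vertices have load above $200/\eta$ in $\psi$. We remove them to
obtain $W''$.

Let $\cG''$ consist of the graphs in $\cG'$ that agree with $\psi$. We use the
pattern $\rho\cup\psi$, restricted to $W''$. Then r1 and r2 hold. For a
pattern $\varphi$ on the remaining pairs, $R(\psi\cup\varphi)\le R(\psi)$
gives
\[
 \Pr\nolimits_{\cG''}(\varphi)=\frac{\Pr_{\cG'}(\psi\cup\varphi)}{\Pr_{\cG'}(\psi)}
 \le\mu(\varphi)\,e^{(\delta+\eta)\omega(\varphi)}.\qedhere
\]
\end{proof}

\subsection{From Large Boards to Small Boards}

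\begin{theorem}\label{thm:transfer}
There is an absolute constant $M$ with the following property. Let $p$, $k$
and $\ell$ be functions of $n$ with $\ell\ge\max\{M,p^{-4}\}$ and $n\ge2\ell$.
Assume the following.
\begin{enumerate}
\item[$(*)$] For every integer $m\in[\ell,2\ell)$ and every set $W$ with
$|W|\le m$, every family that is $(1/2,10^8)$-random on $W$ contains a graph
in which all positions inside $W$ that have at least $m/2$ free vertices and
satisfy h2 are $k$-safe.
\end{enumerate}
Then whp all openings of $G(n,p)$ are $k$-safe.
\end{theorem}
\begin{proof}
We have $p\ge n^{-1/4}$. By lemma~\ref{lem:joinedness} with $\Delta=0$, the
graph $G(n,p)$ is whp $(n-3)^{1/3}$-joined. By Chernoff's bound its minimum
degree is whp at least $n^{3/4}/2$. So whp all openings are healthy. There are
at most $n^3$ openings. It thus suffices to show that each of them is both
healthy and $k$-lost with probability less than $e^{-n/2}$. Suppose that some
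opening $P$ violates this.

Start with the number of free vertices of $P$, and apply the map
$m\mapsto m-2\lfloor m/4\rfloor$ until the value is below $2\ell$. Call the
resulting numbers $m_J>\dots>m_0$. Then $\ell\le m_0<2\ell$ and
$m_j/2\le m_{j-1}\le m_j/1.9$. For all $j\ge0$ put
\[
 \Delta_j=\frac{10^8}{0.996^{\,j}},\qquad
 \eta_j=\frac{2\cdot10^5}{\Delta_j},\qquad
 \delta_j=\sum_{i>j}\eta_i .
\]
Then $200/\eta_j=0.001\Delta_j$ and $\delta_j\le\delta_0=0.498$. For $j\le J$
we also have $\Delta_j\le10^8m_j^{0.01}$, because $m_j\ge1.9^j$.

For $j=J,\dots,0$ we construct a family $\cG_j$, a position $P_j$ whose free
set $U_j$ has size $m_j$, and a set $W_j\subseteq U_j$, such that
\begin{enumerate}
\item[p1] $P_j$ is healthy and $k$-lost in every graph of $\cG_j$,
\item[p2] $\cG_j$ is $(\delta_j,\Delta_j)$-random on $W_j$, and
\item[p3] $|U_j\setminus W_j|\le m_j/50$.
\end{enumerate}

\step{Start}
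Let $P_J=P$. The graphs in which $P$ is healthy and $k$-lost have probability
at least $e^{-n/2}\ge e^{-m_J}$ within the family of all graphs. Apply
lemma~\ref{lem:restore} on $U_J$ with $m=m_J$ and $\eta=\eta_{J+1}$. As
$\eta_{J+1}\le\delta_J$ and $0.001\Delta_{J+1}\le\Delta_J$, this gives $\cG_J$
and $W_J$.

\step{Step}
Let $j\ge1$ and $m=m_j$. By lemma~\ref{lem:thin}, the family $\cG_j$ is
$(\delta_j,0.995\Delta_j)$-random on a set $W'\subseteq W_j$ such that
$T=U_j\setminus W'$ has at most $m/25$ vertices. Since $1/p\le m^{1/4}$ and
$m\ge M$, we have
\[
 \Big\lceil\frac{2\Delta_j+12\ln m}{p}\Big\rceil
 \le1+(2\cdot10^8m^{0.01}+12\ln m)\,m^{1/4}\le(m/2)^{1/3}.
\]
So by lemma~\ref{lem:joinedness}, the graph $G[W']$ is $(m/2)^{1/3}$-joined
with $\Pr_{\cG_j}$-probability at least $1/2$.

On each such $G\in\cG_j$ we play $\lfloor m/4\rfloor$ rounds from $P_j$.
Runner follows lemma~\ref{lem:errands} with the set $T$, and Blocker keeps the
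position $k$-lost. They reach a position inside $W'$ with $m_{j-1}$ free
vertices that is healthy and $k$-lost in $G$. This position depends on $G$,
but there are at most $m^22^m$ possibilities. So one of them, which we call
$P_{j-1}$, is healthy and $k$-lost on a subfamily $\cG'$ with
\[
 \Pr\nolimits_{\cG_j}(\cG')\ge\frac1{2m^22^m}\ge e^{-m}.
\]
Apply lemma~\ref{lem:restore} to $\cG'\subseteq\cG_j$ on the set
$U_{j-1}\subseteq W'$, with $\eta=\eta_j$. This gives $\cG_{j-1}$ and
$W_{j-1}$. Property p1 holds as $\cG_{j-1}\subseteq\cG'$. Property p2 holds as
$\delta_j+\eta_j=\delta_{j-1}$ and
$0.995\Delta_j+0.001\Delta_j=\Delta_{j-1}$. Property p3 holds as
$m/100\le m_{j-1}/50$.

\step{End}
On each $G\in\cG_0$ we use lemma~\ref{lem:errands} once more, with
$T=U_0\setminus W_0$. It leads to a $k$-lost position inside $W_0$ that has at
least $m_0/2$ free vertices and satisfies h2. But $\cG_0$ is
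$(1/2,10^8)$-random on $W_0$. This contradicts $(*)$.
\end{proof}

\begin{theorem}\label{thm:margin}
There is an absolute constant $C$ such that the following holds for every
$p=p(n)$ with $np\to\infty$. Whp each player can secure
\[
 \frac n2-\frac Cp\,\ln\min\Big\{np,\frac2p\Big\}
\]
vertices of $G(n,p)$. In particular, rational play whp gives $B/A=1+o(1)$, and
for $p=1/2$ it whp gives $|A-B|\le 4C\ln4$.
\end{theorem}
\begin{proof}
Put $\ell=\max\{M',p^{-4}\}$, where $M'\ge M$ is a large absolute constant. We
treat the values of $n$ in the following two cases separately.

\step{Case 1}
$n\ge2\ell$. Then $np\ge2/p$. Put
\[
 s=\big\lceil(2\cdot10^8+12\ln(2\ell))/p\big\rceil=O\big(p^{-1}\ln(2/p)\big).
\]
As $1/p\le\ell^{1/4}$ and $\ell\ge M'$, we have $s\le\sqrt{\ell/2}$. We check
$(*)$ for $k=27s$. By lemma~\ref{lem:joinedness}, the family contains a graph
$G$ for which $G[W]$ is $s$-joined. In each position named in $(*)$, Runner
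has at least $\sqrt{m/2}\ge s$ free neighbors. So it is $27s$-safe by
theorem~\ref{thm:joined}, applied to $G[W]$. Now theorem~\ref{thm:transfer}
and lemma~\ref{lem:reduction} give the claim.

\step{Case 2}
$n<2\ell$. For large $n$ this means $n<2p^{-4}$, so
$\ln(np)\le3\ln\min\{np,2/p\}$. Put $s=\lceil4\ln(np)/p\rceil$. The
probability that $G(n,p)$ is not $s$-joined is at most
\[
 (en/s)^{2s}e^{-ps^2}\le(np)^{2s}(np)^{-4s}\to0 .
\]
So theorem~\ref{thm:joined} gives the claim.
\end{proof}

If $np$ stays bounded, then whp a constant fraction of the vertices is
isolated. So $np\to\infty$ is exactly the condition under which both players
can whp secure $n/2-o(n)$ vertices.

\section{Winner Question}\label{sec:winner}

In this section we check $(*)$ with $k=0$ when $p$ is close to $1$. We first
solve the endgame on boards with few non-edges, and then show that every
nearly random family contains such a board.

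It is easier to look at the complement $H$ of $G[W]$. Two vertices are
\emph{in conflict} if they are adjacent in $H$. So Runner may take any free
vertex that is not in conflict with her own, and we call such a vertex
\emph{available}. A \emph{cherry} is a path with two edges in $H$, not
necessarily induced. Runner will destroy all cherries, so that only a matching
of conflicts remains. By example~\ref{ex:jump} this alone is not enough, and
she has to use the last cherry to break Blocker's pairing.

\begin{lemma}[Endgame]\label{lem:endgame}
Let $C_0\ge1$, let $m$ be large in terms of $C_0$, and let $|W|\le m$. Suppose
the complement $H$ of $G[W]$ has the following properties.
\begin{enumerate}
\item[e1] All degrees are at most $d=m^{1/20}$.
\item[e2] There are at most $C_0m$ cycles of length four.
\item[e3] Every set of at least $m/\ln m$ vertices contains a cherry.
\end{enumerate}
Then every position inside $W$ with at least $m/2$ free vertices is $0$-safe.
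\end{lemma}
\begin{proof}
In this proof $a$ is Runner's current vertex, $U$ is the current free set and
$u=|U|$. A subgraph of $H$ is free if all its vertices are. Runner has two
tools.

First, if $u>2d+1$, she can \emph{remove} any given free vertex $t$ within two
rounds. She moves to an available vertex other than $t$ that is not in
conflict with $t$. Then she takes $t$, unless Blocker has done so.

Second, she can play \emph{greedily} against the cherries or against the
four-cycles. Let $h$ be the number of free subgraphs of the chosen kind. As
long as $h>u/100$, she takes an available vertex that lies in as many of them
as possible. Suppose she starts with $u=u_0$ and $h\le\lambda u_0$, where
$\lambda\ge1$ and $u_0/(100\lambda)^4\ge\sqrt m+2$. We claim that she stops
with
\begin{equation}\label{eq:greedy}
 h\le u/100\qquad\text{and}\qquad u\ge u_0/(100\lambda)^4-2 .
\end{equation}
Each subgraph has at least three vertices, and each vertex lies in at most
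$d^3$ subgraphs. At most $d$ free vertices are unavailable. So if $h>u/100$
and $u\ge\sqrt m$, her move destroys at least $(3h-d^4)/u\ge2.5h/u$ subgraphs.
Since $1-2.5/u\le(1-2/u)^{5/4}$, the quotient $h/u^{5/4}$ does not increase in
this round. By induction, every greedy round begins with
$u/100<h\le\lambda u_0(u/u_0)^{5/4}$, and hence with
$u>u_0/(100\lambda)^4\ge\sqrt m$. This proves \eqref{eq:greedy}.

Her strategy has three phases.

\step{Phase 1}
She plays greedily against the four-cycles, with $\lambda=2C_0$. Then she
removes one vertex from each four-cycle that is still free, which uses up at
most $4u/100$ vertices. Then she plays one arbitrary round. From now on
$H[U\cup\{a\}]$ has no four-cycle. By \eqref{eq:greedy} a constant fraction of
$m$ vertices is still free. So $u\ge m/\ln m$, and by e3 there is a free
cherry.

\step{Phase 2}
She plays greedily against the cherries, with $\lambda=d^2$. This is allowed,
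because $u_0/(100d^2)^4\ge m^{0.6}/(10^8\ln m)$. She stops with $u\ge\sqrt m$
and at most $u/100$ free cherries. At least one cherry is still free. This is
clear if no round was played. Otherwise the last round began with more than
$\sqrt m/100$ free cherries and destroyed at most $2d^3$ of them.

\step{Phase 3}
Let $Q$ be the current set of vertices that lie in a free cherry. This is the
union of the components of $H[U]$ with at least three vertices. It can only
shrink, and at first $0<|Q|\le3u/100$. Runner will empty $Q$ within $2|Q|$
rounds. During these rounds and the next one, more than $\sqrt m/2>2d+2$
vertices outside $Q$ are free.

The parity of $u$ is the same in every round. If $u$ is even, she removes the
vertices of $Q$ one by one and plays one more round. From then on her vertex
is in conflict with at most one free vertex. So she can move whenever $u\ge2$,
and the remainder is $0$.

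Now let $u$ be odd. Call a position \emph{settled} if $Q=\emptyset$ and some
isolated vertex of $H[U]$ is available. A settled position is $0$-safe.
Indeed, Runner takes this vertex and is then in conflict with no free vertex.
If the game goes on, the next graph $H[U]$ has odd order and maximum degree at
most one, so it has an isolated vertex. Thus the next position is settled too.

Call a vertex of $Q$ \emph{harmless} if none of its neighbors in $H[U]$ has
degree one in $H[U]$. Every component of $H[Q]$ contains a harmless vertex,
namely a vertex of degree one if there is one, and any vertex otherwise. While
$Q\ne\emptyset$, Runner chooses her move $x$ as follows. We call Blocker's
reply $y$. The symbols $a$, $U$ and $Q$ refer to the beginning of this round.

\step{Case 1}
Some harmless vertex is available. She takes such a vertex $x$. Suppose no
free cherry survives the round. By parity, $H[U\setminus\{x,y\}]$ has an
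isolated vertex $z$. If $z$ is not in conflict with $x$, the new position is
settled. Otherwise $z$ is in conflict with $y$ as well, because $x$ is
harmless. Then Runner takes any available vertex $x'$. Blocker has a free
neighbor in $G$, as more than $d$ vertices are free. So he has to follow an
edge and cannot take $z$. Now $z$ is still free and isolated, and it is not in
conflict with $x'$. The position is settled.

\step{Case 2}
All harmless vertices are in conflict with $a$. She takes an available vertex
$x\notin Q$. It is in conflict with no vertex of $Q$. So if a free cherry
survives the round, the next round falls under case 1.

Suppose none survives. Then $y\in Q$, and $H[Q\setminus\{y\}]$ has maximum
degree at most one. If this graph has an isolated vertex, the new position is
settled. Otherwise it is a perfect matching. Let $v$ be a neighbor of $y$ in
$H[Q]$, and let $v'$ be the partner of $v$ in the matching. All neighbors of
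$y$ in $H[U]$ have degree two, so $y$ is harmless. The neighbors of $v'$ are
$v$ and possibly $y$, and in the latter case $y$ has degree at least two. So
$v'$ is harmless too. Hence $a,y,v,v'$ is a four-cycle in $H[U\cup\{a\}]$,
which is impossible after phase 1.

\medskip
Of any two consecutive rounds that begin with $Q\ne\emptyset$, at least one
falls under case 1 and shrinks $Q$. So $Q$ becomes empty in time, and Runner
reaches a settled position.
\end{proof}

\begin{theorem}\label{thm:winner}
There is an absolute constant $p_0<1$ such that the following holds for every
fixed $p\in[p_0,1)$. Whp Alice can secure $\lceil n/2\rceil$ and Bob can
secure $\lfloor n/2\rfloor$ vertices of $G(n,p)$. So with rational play the
game is a tie if $n$ is even, and Alice wins by exactly one vertex if $n$ is
odd. Whp the same is true for all prescribed pairs of start-vertices
simultaneously.
\end{theorem}
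\begin{proof}
Put $\ell=q^{-100/99}$. For small $q$ we have $\ell\ge\max\{M,p^{-4}\}$. By
theorem~\ref{thm:transfer} and lemma~\ref{lem:reduction} it suffices to check
$(*)$ with $k=0$. So let $m\in[\ell,2\ell)$, and let $\cG$ be
$(1/2,10^8)$-random on a set $W$ with $|W|\le m$. Then
\[
 m^{-0.99}\le q\le2m^{-0.99}.
\]
We may assume $q\le1/2$. Then each vertex lies in at most $K=2\cdot10^8$ fixed
non-edges, and in at most $10^8/q\le10^8m^{0.99}$ fixed pairs altogether. We
show that e1, e2 and e3 hold with $C_0=2K^3$, each with
$\Pr_{\cG}$-probability $1-o(1)$. Here the asymptotics refer to $m\to\infty$,
and they are uniform in $n$, $W$ and $\cG$.

\step{Property e1}
Let $t=\lceil m^{0.02}\rceil$. By \eqref{eq:non}, a given vertex lies in $t$
or more open non-edges with probability at most
\[
 \binom mt(2q)^t\le(4e\,m^{-0.01})^t=o(1/m).
\]
Moreover $K+t\le m^{1/20}$.

\step{Property e2}
At most $K^3m$ four-cycles of $H$ consist of fixed pairs only. Now prescribe
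that $i\le3$ particular edges of the cycle are fixed and the others are open.
The fixed edges split the four vertices into $4-i$ paths. So there are at most
$m^{4-i}K^i$ candidates, and by \eqref{eq:non} each appears with probability
at most $(2q)^{4-i}$. The expected number of four-cycles with an open pair is
thus $O((qm)^4)=o(m)$. Markov's inequality gives e2.

\step{Property e3}
If a set $S$ contains no cherry, then the edges of $H[S]$ form a matching.
There are at most $(m+1)^m$ ways to choose $S\subseteq W$ and a matching on
$S$. If $|S|\ge m/\ln m$, then at least $|S|^2/4$ pairs in $S$ are open and
not in the matching. By \eqref{eq:edge}, they are all edges of $G$ with
probability at most
\[
 \exp(-q|S|^2/8)\le\exp\big(-m^{1.01}/(8\ln^2m)\big)=o\big((m+1)^{-m}\big).
\]

\medskip
If $q$ is below a suitable absolute constant, then $m\ge\ell$ is so large that
some graph in $\cG$ has all three properties and lemma~\ref{lem:endgame}
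applies to it. This proves $(*)$.
\end{proof}

For $p=1/2$, theorem~\ref{thm:margin} leaves only finitely many possible
margins, but the non-edges are too numerous for lemma~\ref{lem:endgame}. We
conjecture that theorem~\ref{thm:winner} holds for $p=1/2$ as well.

\end{document}
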